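Claude

*Autonomous unpublished manuscript*

Brief paper

# The price of not injecting the disturbance in learning designs for linear discrete-time H-infinity control

## Abstract

Q-learning designs for $H_\infty$ control require the designer to play the role of the disturbance during training. This paper determines how much attenuation is lost when that is impossible. The plant is linear and stabilizable, its state is measured exactly, and its state and control matrices are known. The matrix through which its $m$ disturbances enter is unknown. We study the best ratio, in the worst case over plants, between the $L_2$ gain of a causal controller and the optimal attenuation of the true plant. If past disturbances are measured, this ratio lies between $\tau_m$ and $\tau_m+1$, where $\tau_m=\pi^{-1}\ln m+O(1)$ is the norm of triangular truncation on $m\times m$ matrices. If only the state is measured, the ratio is still $\pi^{-1}\ln m+O(\ln\ln m)$. The lower bound covers nonlinear and randomized controllers. The upper bounds hold on the infinite horizon and do not depend on the order of the plant. If disturbances are measured and a deterministic test may excite all but $p$ of their directions, $m$ is replaced by $\min\{m,p+1\}$. A third-order example shows the effect of one untested direction.

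*Keywords:* $H_\infty$ optimal control; Zero-sum games; Q-learning; Adaptive control; Lower bounds; Triangular truncation

## 1. Introduction

The subject of this paper is a requirement of the Q-learning solution of the discrete-time linear quadratic zero-sum game. Al-Tamimi, Lewis, and Abu-Khalaf (2007) showed that the game algebraic Riccati equation (GARE) of $H_\infty$ control can be solved forward in time without a plant model. Their algorithm drives both the control and the disturbance, and adds exploration noise to each. They point out in their conclusion that the designer must supply the disturbance until the controller has been found. A gust or a load can seldom be commanded, so we ask whether the same attenuation can be reached without this requirement.

Several later designs relax it. The off-policy methods of Kiumarsi, Lewis, and Jiang (2017) and Li, Xi, Zha, and Peng (2022) do not need the disturbance to follow the worst-case policy. They still need a sufficiently exciting record of it, and their guarantees concern the controller computed from that record. Minimax adaptive control does account for the learning transient (Didinsky & Başar, 1994; Rantzer, 2020; Kjellqvist & Rantzer, 2024), and seeks one gain bound for a prescribed set of models. Renganathan, Iannelli, and Rantzer (2023) compared such a controller with the $H_\infty$ controller of the true model in terms of regret. Lower bounds for an unknown state matrix were given by Chen, Ghai, Hazan, and Megretski (2021) and, for peak gain, by Ho (2026). Sabag, Lale, and Hassibi (2022) optimized a different ratio, in which the model is known and the comparator sees the future disturbance.

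Here the designer is given the state and control matrices, which for a controllable pair can be learned without any disturbance. Nothing is assumed about the disturbance matrix, and the controller is compared with the optimal $H_\infty$ controller of the true plant.

We obtain two conclusions. First, the requirement cannot be removed. With two or more disturbance inputs, leaving a single direction untested can cost a factor $2/\sqrt3$ in attenuation, and leaving all $m$ untested can cost $\pi^{-1}\ln m$. Second, the loss is never much larger. A controller that switches among GARE gains comes within an additive constant of the lower bound when disturbances are measured. It attains the same leading term when they are not.

The proofs use several known ideas. The orthogonal decomposition in Section 3.1 is the inner-outer reduction of $H_\infty$ theory (Francis, 1987), read in terms of nested projections as in Arveson (1975). The growth of triangular truncation is due to Kwapień and Pełczyński (1970), and its constant to Angelos, Cowen, and Narayan (1992). The design without disturbance measurements borrows the be-the-leader argument (Kalai & Vempala, 2005), matrix-valued adaptive regularization (Duchi, Hazan, & Singer, 2011; Gupta, Koren, & Singer, 2017), and the counting of switches by determinants (Abbasi-Yadkori & Szepesvári, 2011).

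Section 4 gives examples with one and two disturbance inputs.

## 2. Setup for attenuation with an unknown disturbance matrix

In this section, we define the quantity to be bounded. The plant is

$$x_{k+1}=Ax_k+Bu_k+Ew_k,\qquad z_k=\begin{bmatrix}R^{1/2}x_k\\ u_k\end{bmatrix},\qquad x_0=0, \tag{1}$$

where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^{m_1}$, $w_k\in\mathbb R^m$, $R>0$, and $(A,B)$ is stabilizable. The stage cost of the game is $|z_k|^2-\gamma^2|w_k|^2$. The symbol $\|\cdot\|$ denotes the $\ell_2$ norm of a signal or the induced norm of an operator.

Write $d_k=Ew_k$. For a stabilizing gain $L$, let $T_L$ be the map from $d$ to $z$ under $u_k=Lx_k$. The optimal attenuation is

$$\gamma^*(E)=\inf_{L\ \text{stabilizing}}\|T_LE\|. \tag{2}$$

Two standard facts are used (Başar & Bernhard, 1995). For each $\gamma>\gamma^*(E)$, the GARE yields a stabilizing $L$ with $\|T_LE\|<\gamma$. Also, a controller with memory and access to past values of $w$ cannot make the induced norm from $w$ to $z$ smaller than $\gamma^*(E)$.

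A *controller* is any rule, possibly nonlinear or randomized, that chooses $u_k$ from $x_0,\dots,x_k$ and $w_0,\dots,w_{k-1}$. It knows $A$, $B$ and $R$. Its gain $\Gamma(E)$ is the infimum of those $\gamma\geq0$ for which there is a finite offset $b$ such that

$$\mathbb E\,\|z\|^2\leq\gamma^2\|w\|^2+b\qquad\text{for all }w\in\ell_2. \tag{3}$$

The offset may depend on $E$, so a finite learning cost is not counted against the controller.

A *design with $p$ untested directions* first runs a finite deterministic test on the plant. In the test it chooses initial states, controls and disturbances adaptively, but the applied disturbances must span a space of dimension at most $m-p$. It then returns a controller. Define

$$c(m,p)=\sup_{A,B,R}\ \inf_{\text{designs}}\ \sup_{E\neq0}\ \frac{\Gamma(E)}{\gamma^*(E)}, \tag{4}$$

where $n$ and $m_1$ are unrestricted. Let $c_x(m)$ be the same quantity when there is no test and the controller observes only the state. Then $c_x(m)\geq c(m,m)$. The setting of Al-Tamimi et al. (2007) has $p=0$, and there every $\gamma>\gamma^*(E)$ is attainable.

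For a real $r\times r$ matrix $X$, let $X^{\triangle}$ be obtained by setting the entries below the diagonal to zero. The results are expressed through the nondecreasing sequence

$$\tau_r=\max\{\|X^{\triangle}\|:\ \|X\|\leq1\}. \tag{5}$$

## 3. Online tuning without disturbance injection

In this section, we derive a switching controller, give two rules for tuning it, and compare its gain with the best possible.

### 3.1. Derivation of the switching controller

Let $P_0$ and $L_0$ be the Riccati solution and the gain of the linear quadratic regulator (LQR), that is, of the game with $E=0$. With $A_0=A+BL_0$,

$$P_0=R+L_0^TL_0+A_0^TP_0A_0,\qquad L_0+B^TP_0A_0=0. \tag{6}$$

Put $S=I+B^TP_0B$ and $T_0=T_{L_0}$. Writing the control as $u_k=L_0x_k+S^{-1/2}v_k$ gives

$$z=T_0d+Uv \tag{7}$$

for a bounded causal operator $U$.

Consider the response to an impulse $v_k$ at time $k$. Consider also any trajectory that is a free motion of the LQR loop from time $k$ on, with state $x$ at that time. By (6), the inner product of their outputs is

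$$v_k^TS^{-1/2}(L_0+B^TP_0A_0)x=0.$$

The impulse response itself has energy $|v_k|^2$. Hence $U$ is an isometry, and

$$(U^*T_0d)_k=0\quad\text{for }k>t,\quad\text{whenever }d\text{ vanishes after time }t. \tag{8}$$

Let $\chi_{>t}$ be the operator that keeps the samples of a signal after time $t$. Then

$$\Pi_t=I-U\chi_{>t}U^*,\qquad \Pi_\infty=I, \tag{9}$$

is an increasing family of orthogonal projections. The signal $\Pi_tz$ is the part of the output that no choice of $v$ after time $t$ can change.

The controller divides time into epochs starting at $t_1<t_2<\cdots$, with $d_k=0$ for $k<t_1$. At time $t_j+1$ it recognizes that epoch $j$ has begun and selects a stabilizing gain $L_j$. It applies $u_k=L_0x_k$ for $k\leq t_1$, and afterwards

$$u_k=L_0(x_k-\xi_k)+L_j\xi_k,\qquad t_j<k\leq t_{j+1}, \tag{10}$$

$$\xi_{t_j+1}=d_{t_j},\qquad \xi_{k+1}=(A+BL_j)\xi_k+d_k,\qquad t_j<k<t_{j+1}. \tag{11}$$

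Thus $L_j$ acts only on the response to the disturbances of the current epoch. Whatever remains from earlier epochs is handed to the LQR gain. Note that $d_k=x_{k+1}-Ax_k-Bu_k$ is available at time $k+1$ without knowledge of $E$.

### 3.2. Online implementation

**Rule A (measured disturbances).** Fix $\varepsilon>0$. In the test, apply $m-p$ independent disturbance vectors, and let $V_0$ be their span. Let $t_1$ be the first time at which $w_t\neq0$. Recursively, put $V_j=V_{j-1}+\operatorname{span}\{w_{t_j}\}$, and let $t_{j+1}$ be the first later time at which $w_t\notin V_j$.

At time $t_j+1$ the restriction $E_j$ of $E$ to $V_j$ is known. Choose $L_j$ from the GARE so that

$$\|T_{L_j}E_j\|\leq(1+\varepsilon)\gamma^*(E_j)\leq(1+\varepsilon)\gamma^*(E). \tag{12}$$

If $E_j=0$, take $L_j=L_0$.

When $w$ is not measured, the controller sees $d$ but not the disturbance energy that produced it. The second rule therefore fits the disturbance matrix that explains the record with the least energy, among those of attenuation at most one. Some notation is needed.

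Since $\gamma^*(E)$ depends only on $EE^T$, define $g(W)=\gamma^*(W^{1/2})^2$ for $W\geq0$. Apply the bounded real lemma (Gahinet & Apkarian, 1994) with the substitution $Y=LX$. It shows that $g(W)<1$ if and only if some $X>0$ and $Y$ satisfy

$$MX^{-1}M^T+\begin{bmatrix}W&0\\0&0\end{bmatrix}<\begin{bmatrix}X&0\\0&I\end{bmatrix},\qquad M=\begin{bmatrix}AX+BY\\R^{1/2}X\\Y\end{bmatrix}.$$

This condition is jointly convex in $(W,X,Y)$ and is preserved when $W$ decreases. As $g$ is homogeneous of degree one, it is subadditive and monotone. Moreover,

$$\lambda_{\min}(R)\|W\|\leq g(W)\leq\|T_0\|^2\|W\|.$$

It follows that $g$ is continuous and that $\mathcal W=\{W\geq0:g(W)\leq1\}$ is compact and convex. Also, $|a|_*=g(aa^T)^{1/2}$ is a norm on $\mathbb R^n$. Its triangle inequality follows from $(a+a')(a+a')^T\leq aa^T/\lambda+a'a'^T/(1-\lambda)$ by optimizing over $0<\lambda<1$.

For $D\geq0$, with $W^+$ the pseudoinverse, define

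$$\varphi(D)=\min\{\operatorname{tr}(W^+D):\ W\in\mathcal W,\ \operatorname{range}D\subseteq\operatorname{range}W\}. \tag{13}$$

Intersecting the ellipsoid $\{a:aa^T\leq W\}$ with $\operatorname{range}D$ gives the ellipsoid of a matrix $W'\leq W$ with the same value of the trace. We may therefore require $\operatorname{range}W=\operatorname{range}D$, and minimizers are always chosen in this way. The minimum is attained, since the trace tends to infinity as $W$ becomes singular on that range.

**Rule B (state measurements only).** Let $C_t=\sum_{k\leq t}d_kd_k^T$. As $t$ grows, the range of $C_t$ passes through subspaces $\{0\}=Z_0\subset Z_1\subset\cdots$ with $\dim Z_i=i$. When $Z_i$ first appears, choose $a_i\in Z_i$ such that

$$|a_i|_*=\min_{a\in Z_{i-1}}|a_i-a|_*=\frac1{i(i+1)}. \tag{14}$$

Such a vector is obtained from any element of $Z_i\setminus Z_{i-1}$ by subtracting a nearest point of $Z_{i-1}$ and scaling. Put $J_t=\sum_{i\leq\operatorname{rank}C_t}a_ia_i^T$.

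Let $t_1$ be the first time at which $d_t\neq0$. Given $t_j$, set

$$\psi_j=\varphi(C_{t_j}),\qquad D_j=C_{t_j}+\psi_jJ_{t_j}. \tag{15}$$

Let $W_j$ be a minimizer in (13) for $D_j$, and choose $L_j$ from the GARE so that $\|T_{L_j}W_j^{1/2}\|\leq4/3$. The next epoch starts at the first $t>t_j$ for which the inequality $C_t-C_{t_j}\leq D_j$ fails. Note that Rule B does not use the value of $m$.

### 3.3. Attenuation with measured disturbances

We now bound $c(m,p)$ from both sides. Four lemmas come first. The growth rate in the first is known (Angelos et al., 1992), and a proof is included to fix the constants.

**Lemma 1.** *For every $r\geq1$, one has $\pi^{-1}\ln r\leq\tau_r\leq\pi^{-1}\ln r+1.14$. Also, $\tau_2\geq2/\sqrt3$.*

**Proof.** The numbers $1/(\pi(k+\frac12))$, $k\in\mathbb Z$, are the Fourier coefficients of the unimodular function $\mathrm i e^{-\mathrm i\theta/2}$ on $(0,2\pi)$. So the matrix $X_{li}=1/(\pi(i-l+\frac12))$ has norm at most one. Testing $X^\triangle$ on the constant unit vector gives

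$$\tau_r\geq\frac1\pi\sum_{k=0}^{r-1}\frac{1-k/r}{k+\frac12}\geq\frac1\pi\Big(1+\sum_{k=1}^{r-1}\frac1{k+\frac12}\Big)\geq\frac{\ln r}\pi.$$

For the upper bound, let $\zeta=e^{\mathrm i\pi/r}$ and expand the $2r$-periodic indicator of $\{0,\dots,r-1\}$ as $\sum_{s=0}^{2r-1}f_s\zeta^{sk}$. Then $X^\triangle=\sum_sf_s\Lambda^{-s}X\Lambda^s$ for every $X$, where $\Lambda=\operatorname{diag}(\zeta,\dots,\zeta^r)$. Here $f_0=\frac12$, the other even coefficients vanish, and $|f_s|=1/(2r\sin(\pi s/2r))$ for odd $s$. Since $1/\sin\theta\leq1/\theta+1/(\pi-\theta)$ on $(0,\pi)$,

$$\tau_r\leq\frac12+\frac2\pi\sum_{j=1}^r\frac1{2j-1}\leq\frac12+\frac{2+\ln r}\pi.$$

Finally, the matrix $\frac1{\sqrt3}\begin{bmatrix}\sqrt2&1\\-1&\sqrt2\end{bmatrix}$ is orthogonal, and its truncation has norm $2/\sqrt3$. □

In the upper bounds it suffices to treat finitely supported $w$. The general case follows by truncating $w$, using causality, and letting the truncation time grow. For finitely supported $w$ there are finitely many epochs, say $\ell$. Put $t_{\ell+1}=\infty$, and let $d^j$ and $w^j$ be the restrictions of $d$ and $w$ to $[t_j,t_{j+1})$.

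**Lemma 2.** *The output under the controller* (10), (11) *satisfies*

$$\|z\|\leq\Big(\sum_{j=1}^\ell\|T_{L_j}d^j\|^2\Big)^{1/2}+\Big\|\sum_{j=1}^\ell\Pi_{t_j}T_0d^j\Big\|. \tag{16}$$

*Moreover, for every stabilizing $L$,*

$$\Pi_{t_j}T_0d^j=\Pi_{t_j}T_Ld^j. \tag{17}$$

**Proof.** By (7), $T_Ld^j=T_0d^j+Uv^{L,j}$, where $v^{L,j}$ is $S^{1/2}(L-L_0)$ times the state of the loop with gain $L$ and input $d^j$. That state vanishes up to and including time $t_j$. Hence $\Pi_{t_j}Uv^{L,j}=0$, which proves (17).

On $(t_j,t_{j+1}]$, the signal $\xi$ in (11) is this state for $L=L_j$. So (10) amounts to

$$v=\sum_j(I-\chi_{>t_{j+1}})v^{L_j,j}.$$

By (8) and $U^*U=I$, one has $\chi_{>t_{j+1}}v^{L_j,j}=\chi_{>t_{j+1}}U^*T_{L_j}d^j$. Substituting in (7) and then using (17),

$$z=\sum_j\Pi_{t_{j+1}}T_{L_j}d^j=\sum_j(\Pi_{t_{j+1}}-\Pi_{t_j})T_{L_j}d^j+\sum_j\Pi_{t_j}T_0d^j.$$

The projections $\Pi_{t_{j+1}}-\Pi_{t_j}$ have mutually orthogonal ranges, and (16) follows. □

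Identity (17) lets us estimate the last term of (16) with a gain that the controller does not know.

**Lemma 3.** *Let $\mathcal G$ be a set of at most $r$ epochs. Suppose that $d_k=E'w'_k$ on these epochs, for some matrix $E'$ and some $w'\in\ell_2$. Then*

$$\Big\|\sum_{j\in\mathcal G}\Pi_{t_j}T_0d^j\Big\|\leq\tau_r\,\gamma^*(E')\,\|w'\|.$$

**Proof.** Renumber the epochs of $\mathcal G$ as $1,2,\dots$ in increasing order, and use the convention $\Pi_{t_0}=0$. Fix a stabilizing $L$ and a unit signal $y$. Put $y^l=(\Pi_{t_l}-\Pi_{t_{l-1}})y$. By (17),

$$\Big\langle y,\sum_j\Pi_{t_j}T_0d^j\Big\rangle=\sum_{l\leq j}\langle y^l,T_LE'w'^j\rangle=\sum_{l\leq j}\|y^l\|\,X_{lj}\,\|w'^j\|.$$

Here $X_{lj}$ is the inner product formed with the normalized $y^l$ and $w'^j$, and is zero if either vanishes. Each of the two families is orthogonal, so $\|X\|\leq\|T_LE'\|$. By (5), the sum is at most $\tau_r\|T_LE'\|\,\|w'\|$. Take the supremum over $y$ and the infimum over $L$. □

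The next lemma shows that no controller avoids the truncation.

**Lemma 4.** *Let $r\geq1$ and $\varepsilon>0$. There are a nilpotent $A$, a matrix $B$ and a weight $R>0$, with $n=r^2$ and $m_1=r$, and finitely many nonzero matrices $E_\sigma\in\mathbb R^{n\times r}$ with a common first column, such that*

(a) *$\gamma^*(E_\sigma)\leq1+\varepsilon$ for every $\sigma$;*

(b) *every controller has $\Gamma(E_\sigma)\geq\tau_r$ for some $\sigma$.*

**Proof.** In this proof, superscripts denote components. Let $X$ attain the maximum in (5), and let $\sigma\in\{-1,1\}^r$ with $\sigma_1=1$. The plant consists of $r$ shift registers of length $r$:

$$x^{l,s}_{k+1}=x_k^{l,s+1}+d_k^{l,s}\quad(s<r),\qquad x^{l,r}_{k+1}=\beta_lu_k^l+d_k^{l,r},$$

where $\beta_1=0$ and $\beta_l=\beta>0$ for $l\geq2$. Define $E_\sigma$ by

$$d^{\,l,\,r-(i-l)}=\sigma_lX_{li}w^i\qquad(l\leq i\leq r),$$

with all other components of $d$ equal to zero. Column $i$ of $E_\sigma$ depends only on $\sigma_1,\dots,\sigma_i$.

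Put $y^l=x^{l,1}$ and $x^TRx=|y|^2+\delta|x|^2$ with $\delta>0$. With all signals zero at negative times, one has for every integer $k$

$$y^l_{k+r}=\beta_lu^l_k+\sigma_l\sum_{i\geq l}X_{li}\,w^i_{k+i-l}. \tag{18}$$

(a) A controller that knows $\sigma$ can apply

$$u^l_k=\beta^{-1}\sigma_l\sum_{i<l}X_{li}\,w^i_{k+i-l},$$

which uses only past disturbances. This supplies the missing triangle of $X$, and (18) becomes

$$y^l_{k+l+r}=\sigma_l\sum_{i=1}^rX_{li}\,w^i_{k+i}.$$

Summing squares over $l$ and $k$ gives $\|y\|\leq\|w\|$. The maps from $w$ to $x$ and to $\beta u$ have finite impulse responses that do not depend on $\beta$ or $\delta$. Hence (a) holds for all $\sigma$ when $\beta$ is large and $\delta$ is small.

(b) Let $h$ be a unit vector with $|X^\triangle h|=\tau_r$, and let $\alpha>0$. Apply $w_k=\alpha h_ke_k$ for $k=1,\dots,r$, where $e_k$ is the $k$th coordinate vector, and $w_k=0$ otherwise. Then $\|w\|=\alpha$. Equation (18) at $k=l$ reads

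$$y^l_{l+r}=\beta_lu^l_l+\alpha\sigma_l(X^\triangle h)_l.$$

Draw $\sigma_2,\dots,\sigma_r$ independently and uniformly. When $u_l$ is chosen, only the first $l-1$ columns of $E_\sigma$ have acted, so $u_l$ is independent of $\sigma_l$ for $l\geq2$. For $l=1$ the control term is absent. Averaging over the signs and over the randomness of the controller gives

$$\mathbb E\|z\|^2\geq\alpha^2\sum_l(X^\triangle h)_l^2=\tau_r^2\alpha^2.$$

Suppose that $\Gamma(E_\sigma)<\tau_r$ for every $\sigma$. The family is finite, so (3) holds for all its members with one $\gamma<\tau_r$ and one offset $b$. Then $\tau_r^2\alpha^2\leq\gamma^2\alpha^2+b$ for every $\alpha$, which is impossible. □

These lemmas give the first main result.

**Theorem 1.** *Let $1\leq p\leq m$ and $r=\min\{m,p+1\}$. In the setting of Section 2,*

$$\tau_r\leq c(m,p)\leq\tau_r+1. \tag{19}$$

*In particular, $0\leq c(m,p)-\pi^{-1}\ln r\leq2.14$, and $c(m,p)\geq2/\sqrt3$ if $m\geq2$. For every plant* (1) *and every $w\in\ell_2$, Rule A gives*

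$$\|z\|\leq(\tau_r+1+\varepsilon)\,\gamma^*(E)\,\|w\|. \tag{20}$$

**Proof.** Under Rule A, $\dim V_1\geq\max\{1,m-p\}$, and each later epoch raises the dimension by one. Hence $\ell\leq r$. Since $w^j$ takes values in $V_j$, inequality (12) bounds the first term of (16) by $(1+\varepsilon)\gamma^*(E)\|w\|$. Lemma 3 bounds the second by $\tau_r\gamma^*(E)\|w\|$. This proves (20) and the upper bound in (19).

For the lower bound, take $A$, $B$, $R$ and $E_\sigma$ from Lemma 4. If $p=m$, the test reveals nothing about $E$, and the lemma applies directly.

Let $p<m$, so that $r=p+1$, and fix a design. Its test does not depend on $E$ until it first applies a nonzero disturbance. Let $o_1$ be the unit vector along that disturbance, or any unit vector if there is none. Run the test on the plant with disturbance matrix $E_\sigma e_1o_1^T$, which is the same for all $\sigma$.

The applied disturbances and $o_1$ lie in a subspace of dimension $m-p$. Let $o_2,\dots,o_r$ be an orthonormal basis of its orthogonal complement, and put $O=[o_1\ \cdots\ o_r]$. Every matrix $E_\sigma O^T$ produces this same test record, so the design returns the same controller for all of them.

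One has $\gamma^*(E_\sigma O^T)=\gamma^*(E_\sigma)\leq1+\varepsilon$. Lemma 4(b), applied to disturbances $w=Ow'$, shows that one of these plants has gain at least $\tau_r$. Hence $c(m,p)\geq\tau_r/(1+\varepsilon)$ for every $\varepsilon>0$. □

### 3.4. Attenuation with state measurements only

Under Rule B the number of epochs is not bounded in terms of $m$. We show that the fitted matrices control the first term of (16), and that only $O(m\ln 2m)$ epochs contribute appreciably to the second.

**Lemma 5.** *The function $\varphi$ is monotone and homogeneous of degree one, and has the following properties.*

(a) *$\varphi(D+D')^{1/2}\leq\varphi(D)^{1/2}+\varphi(D')^{1/2}$.*

(b) *$g(D)\leq\varphi(D)$, with equality when $D$ has rank one.*

(c) *If $d=Ew$, then $\varphi(C_t)\leq\gamma^*(E)^2\|w\|^2$.*

(d) *If $0\leq\Delta\leq D$ and $W$ is a minimizer for $D$, then*

$$\operatorname{tr}(W^+\Delta)\leq\tfrac54\big(\varphi(D+\Delta)-\varphi(D)\big).$$

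**Proof.** Monotonicity and homogeneity are immediate from (13).

For (a), let $W$ and $W'$ be minimizers for $D$ and $D'$. The matrix $\lambda W+(1-\lambda)W'$ belongs to $\mathcal W$ and gives $\varphi(D+D')\leq\varphi(D)/\lambda+\varphi(D')/(1-\lambda)$. Optimize over $\lambda$.

For (b), every feasible $W$ satisfies $D\leq\operatorname{tr}(W^+D)W$. In rank one, $W=D/g(D)$ gives equality. For (c), take $W=EE^T/\gamma^*(E)^2$ when $E\neq0$.

For (d), work on the common range of $D$ and $D+\Delta$, and let $W'$ be a minimizer for $D+\Delta$. Optimality of $W$ along the segment toward $W'$ gives

$$\operatorname{tr}(W^{-1}W'W^{-1}D)\leq\operatorname{tr}(W^{-1}D).$$

Put $H=(W'^{-1}-W^{-1})W'(W'^{-1}-W^{-1})\geq0$. Expanding $H$ and using the last inequality,

$$\operatorname{tr}(H\Delta)\leq\operatorname{tr}(HD)\leq\operatorname{tr}(W'^{-1}D)-\varphi(D).$$

Therefore $\varphi(D+\Delta)-\varphi(D)\geq\operatorname{tr}((H+W'^{-1})\Delta)$. Finally,

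$$H+W'^{-1}-(2\sqrt2-2)W^{-1}=(\sqrt2W'^{-1}-W^{-1})W'(\sqrt2W'^{-1}-W^{-1})\geq0,$$

and $2\sqrt2-2>4/5$. □

By (14) and parts (a) and (b), $\varphi(J_t)^{1/2}\leq\sum_i1/(i(i+1))\leq1$. A second use of (a) gives

$$\varphi\big(C_t+\varphi(C_t)J_t\big)\leq4\varphi(C_t). \tag{21}$$

Let $\psi$ denote the final value of $\varphi(C_t)$.

**Lemma 6.** *Under Rule B, $\sum_j\|T_{L_j}d^j\|^2\leq9\psi$.*

**Proof.** Put $F_j=d_{t_j}d_{t_j}^T$ and $\Delta_j=\sum_{t_j<k<t_{j+1}}d_kd_k^T$, and let $D_0=\Delta_0=0$. The switching condition gives $\Delta_j\leq D_j$, so Lemma 5(d) yields

$$\operatorname{tr}(W_j^+\Delta_j)\leq\tfrac54\big(\varphi(D_j+\Delta_j)-\varphi(D_j)\big).$$

By (15), $D_j-F_j\geq D_{j-1}+\Delta_{j-1}$. Hence

$$0\leq\operatorname{tr}(W_j^+F_j)=\varphi(D_j)-\operatorname{tr}\big(W_j^+(D_j-F_j)\big)\leq\varphi(D_j)-\varphi(D_{j-1}+\Delta_{j-1}).$$

Enlarge the last bound by the factor $5/4$ and add over $j$. The sum telescopes, and (21) gives

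$$\sum_j\operatorname{tr}\big(W_j^+(F_j+\Delta_j)\big)\leq\tfrac54\varphi(D_\ell+\Delta_\ell)\leq5\psi.$$

The signal $d^j$ takes values in the range of $W_j$. It therefore equals $W_j^{1/2}$ times a signal of energy $\operatorname{tr}(W_j^+(F_j+\Delta_j))$. By the choice of $L_j$, the sum in the lemma is at most $\frac{16}9\cdot5\psi\leq9\psi$. □

**Lemma 7.** *Under Rule B, for $1\leq j\leq j'\leq\ell$,*

$$j'-j\leq m\log_2\big((2m)^5\,\psi_{j'}/\psi_j\big).$$

**Proof.** Let $\rho_j\leq m$ be the rank of $C_{t_j}$. Use $a_1,\dots,a_{\rho_j}$ as a basis of its range, so that $J_{t_j}$ is represented by the identity. Let $\delta_j$ be the determinant of $D_j$ in these coordinates, and put

$$\eta_j=\log_2\big(\delta_j/\psi_j^{\rho_j}\big).$$

By (15), $\eta_j\geq0$.

To bound $\eta_j$ from above, let $\mathcal B_i$ be the unit ball of $|\cdot|_*$ in $Z_i$. By (14), its last coordinate is at most $i(i+1)$ in absolute value. By symmetry and the Brunn–Minkowski inequality, its largest section parallel to $Z_{i-1}$ is the central one, $\mathcal B_{i-1}$. Thus, in these coordinates,

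$$\operatorname{vol}\mathcal B_i\leq2i(i+1)\operatorname{vol}\mathcal B_{i-1},\qquad\text{so}\qquad\operatorname{vol}\mathcal B_i\leq(4m^2)^i.$$

If $aa^T\leq D_j$, then $|a|_*^2\leq g(D_j)\leq4\psi_j$ by Lemma 5(b) and (21). So the ellipsoid of $D_j$ lies in $2\sqrt{\psi_j}\,\mathcal B_{\rho_j}$. Its volume is at least $\delta_j^{1/2}(2/\sqrt m)^{\rho_j}$, because the Euclidean unit ball contains a cube of side $2/\sqrt m$. Comparing volumes gives $\delta_j\leq(16m^5\psi_j)^{\rho_j}$, and therefore

$$0\leq\eta_j\leq m\log_2(16m^5). \tag{22}$$

Now consider one switch. If the rank is unchanged, then $D_{j+1}-D_j$ is positive semidefinite and is not bounded above by $D_j$. Hence $\delta_{j+1}\geq2\delta_j$. Otherwise the rank rises by exactly one, and $D_{j+1}\geq D_j+\psi_{j+1}a_{\rho_{j+1}}a_{\rho_{j+1}}^T$. Hence $\delta_{j+1}\geq\psi_{j+1}\delta_j$. In both cases, since $\psi_{j+1}\geq\psi_j$,

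$$\eta_{j+1}-\eta_j\geq1-(\rho_{j+1}-\rho_j)-m\log_2(\psi_{j+1}/\psi_j).$$

Sum from $j$ to $j'-1$, and use (22) and $\rho_{j'}-\rho_j\leq m$. □

The second main result shows that measuring the disturbance does not affect the leading term.

**Theorem 2.** *Let $N_m=2+\lfloor7m\log_2(2m)\rfloor$. For every plant* (1) *with known $A$, $B$, $R$, and every $w\in\ell_2$, Rule B gives*

$$\|z\|\leq\Big(3+\frac{2m}{2m-1}\,\tau_{N_m}\Big)\gamma^*(E)\,\|w\|. \tag{23}$$

*Consequently, as $m\to\infty$,*

$$\pi^{-1}\ln m\leq c_x(m)\leq\pi^{-1}\ln m+\pi^{-1}\ln\ln m+O(1). \tag{24}$$

**Proof.** Assume $d\neq0$, and put $\psi_{\ell+1}=\psi$. For $s=0,1,\dots$, let $\mathcal G_s$ be the set of epochs $j$ for which

$$(2m)^{-2s-2}\,\psi<\psi_{j+1}\leq(2m)^{-2s}\,\psi.$$

These sets partition the epochs. By Lemma 7, any two members of $\mathcal G_s$ other than $\ell$ differ by at most $7m\log_2(2m)$. So $\mathcal G_s$ has at most $N_m$ members.

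For a nonempty $\mathcal G_s$, let $C$ be the sum of $d_kd_k^T$ over its epochs. By monotonicity, $\varphi(C)\leq(2m)^{-2s}\psi$. Let $W$ be a minimizer for $C$. On these epochs $d=W^{1/2}w'$, where $\|w'\|^2=\varphi(C)$ and $\gamma^*(W^{1/2})\leq1$. Lemma 3 then gives

$$\Big\|\sum_{j\in\mathcal G_s}\Pi_{t_j}T_0d^j\Big\|\leq\tau_{N_m}(2m)^{-s}\sqrt\psi.$$

Summing over $s$ bounds the second term of (16). Lemma 6 bounds the first by $3\sqrt\psi$. Since $\sqrt\psi\leq\gamma^*(E)\|w\|$ by Lemma 5(c), (23) follows. Lemma 1, Theorem 1 and $c_x(m)\geq c(m,m)$ give (24). □

Note that (20) and (23) need no offset. A nonzero initial state adds the free LQR response, of energy $x_0^TP_0x_0$, and leaves the gain bounds unchanged.

If $(A,B)$ is unknown but controllable, an experiment of $n+m_1$ steps with $w=0$ identifies it (van Waarde, 2021, Theorem 1). Given such a quiet period, both controllers can therefore be built without any prior model.

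## 4. Examples of $H_\infty$ design without injection

### 4.1. Two disturbance inputs

For $r=2$, the plant of Lemma 4 can be reduced to three states and one control. After scaling,

$$A=\begin{bmatrix}0&1&0\\0&0&0\\0&0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\0\\10\end{bmatrix},\qquad E_\sigma=\begin{bmatrix}0&1\\\sqrt2&0\\0&\sigma\sqrt2\end{bmatrix},$$

with $\sigma=\pm1$ and $R=\operatorname{diag}(1,\,0.01,\,1)$.

If $\sigma$ is known, the gain $L=[\,0\ \ -\sigma/(10\sqrt2)\ \ 0\,]$ gives

$$x^{(1)}_{k+1}=\sqrt2\,w^{(1)}_{k-1}+w^{(2)}_k,\qquad x^{(3)}_{k+1}=\sigma\big(\sqrt2\,w^{(2)}_k-w^{(1)}_{k-1}\big).$$

The cross terms in the cost cancel, and $\|z\|^2=3\|w\|^2+0.03\|w^{(1)}\|^2$. Hence $\gamma^*(E_\sigma)<1.75$ for both signs.

Suppose now that only the first disturbance input has been tested. Apply $w_0=\alpha[1\ \ 0]^T$ and $w_1=\alpha[0\ \ \sqrt2]^T$. Then

$$x_2^{(1)}=2\sqrt2\,\alpha,\qquad x_2^{(3)}=10u_1+2\sigma\alpha,$$

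and $u_1$ is chosen before $\sigma$ has had any effect. For one of the signs, $\mathbb E\|z\|^2\geq12\alpha^2=4\|w\|^2$. As $\alpha$ is arbitrary, every controller has gain at least $2$ on one of the two plants.

### 4.2. One disturbance input

If $m=1$, as in the F-16 autopilot of Al-Tamimi et al. (2007), injection is unnecessary once $(A,B)$ is known. The first nonzero $d_k$ is a multiple of $E$. A gain within a factor $1+\varepsilon$ of optimal for this multiple is equally close to optimal for $E$. Using it from time $k+1$ on gives attenuation $(1+\varepsilon)\gamma^*(E)$, without any measurement of $w$. The loss in Theorem 1 therefore cannot appear in that example.

## 5. Conclusion

This paper has bounded the attenuation that is lost when an $H_\infty$ controller must be tuned without commanding the disturbance. With exact state measurements and known $(A,B)$, the worst-case loss is a factor $\pi^{-1}\ln m$ to leading order, whether or not the disturbance is measured. For $m\geq2$, a deterministic test can guarantee the optimal attenuation on all plants only if it excites every disturbance direction. In this respect the Q-learning design of Al-Tamimi et al. (2007) cannot be improved.

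The lower bound uses disturbances of unrestricted amplitude, as the $L_2$ gain permits, and plants whose number of controls grows with $m$. We have not determined whether the ratio stays bounded for a fixed number of controls, or whether the term $\ln\ln m$ in Theorem 2 is needed.
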